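# Global convergence of an annealed projected gradient method for deep reinforcement learning at fixed width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a policy whose mean action is the final value of a tanh ODE with box-constrained weights. Its Euler discretization, a residual network, is trained from a random initialization by a model-free projected gradient method. The state enters only through a noisy initial value, and the hidden state is kept in a cube. Two auxiliary costs are used in a first phase and annealed to zero. We prove a global convergence theorem for every finite-horizon Markov decision process with Euclidean states and actions and a bounded measurable reward. With high probability, all iterates after the first phase are ε-optimal among all strategies that have the same Gaussian exploration noise and the same box of mean actions. This requires small observation noise, a long ODE interval, a fine mesh and small learning rates. The width is the state dimension plus the action dimension plus one. No convexity, smoothness, coverage or approximability of the process is assumed. The result is qualitative: the depth required by the proof is very large and is not estimated.

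**MSC:** 49M05; 90C40; 93E35

**Keywords:** Reinforcement learning; Optimal control; Neural ODE; Global convergence

## 1 Introduction

Controllers for vehicles, robots and biomechanical models are increasingly obtained by training a deep network on observed trajectories. Policy gradient methods such as REINFORCE [2] need no equations of motion for this. They are local methods, however, and the problem is nonconvex twice over: the return is not concave in the actions, and the actions are not linear in the weights. Whether such a method finds an optimal controller is therefore a basic question.

Gottschalk, Burger and Gerdts [1] brought optimal control theory to this problem. Following the ODE view of residual networks [3], they replace the policy network by a differential equation whose initial value is the current state. They derive a minimum principle for the weights and turn it into a projected gradient algorithm. The algorithm produces candidates for an optimal solution, and the choice of the depth is left open. Example 1 below shows that these candidates can be poor at every depth.

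Global guarantees are known in other settings. For tabular policies they are proved in [4], where the bounds for general parameterizations contain an approximation error. Neural policies have been treated for very wide two-layer networks: near the initialization in [5], under a convergence assumption in [6], and with a regularization of the weight distribution in [7]. Recent work covers entropy-regularized softmax policies beyond the tabular case [8], and Wasserstein gradient flows that act on the policy itself [9, 10]. For the supervised training of continuous-depth networks, the available results assume that the training converges [11], or treat finitely many samples with a small initial loss or a suitable lifting [12, 13]. Chizat [14] shows that deep, randomly initialized residual networks behave like wide ones over a finite number of steps.

Our aim is to show that a modification of the method of [1] converges globally once the network is deep enough. We make three changes:

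- The initial value of the ODE is random.
- The hidden state is confined to a cube.
- An entropy cost and a reconstruction cost are added during a first phase of the training.

The width is fixed, all weights are trained, and one trajectory per iteration suffices. Theorem 1 states that, with high probability, every iterate after the first phase is ε-optimal for the given exploration noise and action box. It holds for finite horizons, bounded measurable rewards and arbitrary transition kernels, including deterministic ones. The required depth, mesh and learning rates depend on the dynamics and the reward only through the admissible level of observation noise. We are not aware of an earlier guarantee of this kind for a policy network of fixed width.

The proof does not linearize the network and needs no control of its lower layers. After training time $t$, a final segment of length roughly $1/t$ is still close to the identity. If the policy is not nearly optimal, then either this segment contributes roughly $1/t$ to the squared gradient, or lowering the auxiliary costs produces a definite gain. These gains cannot go on for long, because the objective is bounded.

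Several ingredients have precedents. Gassiat and Suciu [15] use gradient inequalities that degenerate at a non-integrable rate for finite-dimensional control problems, and trace them to Sussmann and Chitour; see also [16]. The first variation of the entropy under composition is the Stein operator of [17]. Our annealing argument is a dynamic version of Struwe's monotonicity trick [18]. The passage from one-step improvements to global optimality is in the spirit of [19], and we treat the late iterates with the Moreau envelope as in [20]. Invertible networks with random inputs serve as policies in [21], and the divergence formula for their entropy is used in [22].

## 2 Reinforcement learning

### 2.1 Markov decision process

The state space is a Borel set $S\subseteq\mathbb R^{n_s}$, and controls lie in $\mathbb R^m$. A Markov decision process (MDP) with horizon $n$ consists of an initial law $p_0$, a transition kernel $K(\cdot\,|\,x,u)$ and a bounded measurable reward $r$. We normalize $|r|\le 1/(n+1)$, so that $R=\sum_{k=0}^n r(x_k,u_k)$ satisfies $|R|\le1$. As in [1], controls carry Gaussian noise of a fixed level $\sigma>0$:

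$$u_k=\mu_k+\sigma\zeta_k,\qquad \mu_k\in A:=[-1,1]^m, \tag{1}$$

with independent standard normal vectors $\zeta_k$. A *strategy* chooses $\mu_k$ measurably from the exact history $x_0,u_0,\dots,x_k$ and independent auxiliary randomness. Our benchmark is $J^*=\sup\mathbb E[R]$, taken over all strategies.

Let $\mathbb P_0$ and $\mathbb E_0$ refer to the strategy $\mu_k=0$, with the auxiliary variables drawn but ignored. The law of any strategy has the density

$$\Xi=\prod_{k=0}^n\exp\Big(\frac{u_k\cdot\mu_k-|\mu_k|^2/2}{\sigma^2}\Big) \tag{2}$$

with respect to $\mathbb P_0$. Conditioning step by step shows that $\mathbb E_0[\Xi^2]$ and $\mathbb E_0[\Xi^{-1}]$ are at most $e^{(n+1)m/\sigma^2}$. Put $C_0=(2e^{(n+1)m/\sigma^2})^{1/2}$. For every strategy and every measurable $g:S\to[0,2]$, the Cauchy–Schwarz inequality gives

$$\mathbb E[g(x_k)]\le C_0\,\mathbb E_0[g(x_k)]^{1/2},\qquad \mathbb E_0[g(x_k)]\le C_0\,\mathbb E[g(x_k)]^{1/2}. \tag{3}$$

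### 2.2 Parameterized policy

In [1], the mean $\mu_k$ is the final value of $\dot z=\tanh(W(s)z+b(s))$ with $z(0)=x_k$. For this policy, depth alone does not remove local maxima.

**Example 1** Let $n=0$, $n_s=m=1$, $x_0=0$ and $r(x,u)=\frac12\mathbf 1_{[-1/4,1/4]}(u)+\mathbf 1_{[3/4,\infty)}(u)$. For small $\sigma$, the expected reward is close to $1/2$ near $\mu=0$, below $1/4$ for $3/8\le|\mu|\le5/8$, and close to $1$ at $\mu=1$. Suppose that the initial network has output near $0$. Sufficiently short projected steps along the exact gradient do not decrease the return, and they change the output by less than $1/4$. The output therefore stays in $(-3/8,3/8)$. A gap of about $1/2$ remains, whatever the depth.

We now define the modified policy. Put $d=n_s+1$, $N=d+m$, $Y=[-1,1]^d$ and $Z=Y\times A$. Vectors in $\mathbb R^N$ are split as $z=(z^Y,z^A)$. The stage and the state are encoded as

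$$y_k=e(k,x_k)+\delta v_k\in Y,\qquad e(k,x)=\tfrac12\Big(\frac{k}{n+1},\tanh x\Big). \tag{4}$$

Here $\tanh$ acts componentwise, and the $v_k$ are independent with density $\psi(v)=\prod_i(1-|v_i|)_+$. We take $0<\delta<1/(4n+4)$, so the observations of different stages lie in disjoint sets.

Let $\xi_k$ be independent and uniform on $A$. We solve

$$\dot z(s)=f(z(s),\theta(s)),\quad z(0)=(y_k,\xi_k),\qquad f_i(z,\theta)=(1-z_i^2)\tanh\big((Wz+b)_i\big) \tag{5}$$

on $[0,T]$ and set $\mu_k=z^A(T)$. The depth $T\ge4$ is an integer. The weights $\theta=(W,b)$ take values in the box $U=[-B,B]^{N(N+1)}$, where $B>0$ is arbitrary. In the variable $\tilde z=\operatorname{artanh}z$, equation (5) reads $\dot{\tilde z}=\tanh(W\tanh\tilde z+b)$. It is thus the equation of [1] with a pre-activation.

Let $\mathcal U$ be the set of measurable maps $\theta:[0,T]\to U$, with the $L^2$ norm $\|\cdot\|$. The field $f$ is tangent to the faces of $Z$, so its flow maps $\Phi_{s,s'}$ are smooth orientation-preserving diffeomorphisms of $Z$. We write $\Phi=\Phi_{0,T}$ and $J(\theta)=\mathbb E^\theta[R]$.

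The network that is actually trained is the Euler scheme

$$z_{j+1}=z_j+hf(z_j,\theta_j),\qquad 0\le j<T/h, \tag{6}$$

where $1/h\ge2$ is an integer. This recursion also stays in $Z$. We identify its weights with the step functions $\mathcal U_h\subset\mathcal U$ and denote its return by $J_h$. Both policies are strategies, so $J\le J^*$ and $J_h\le J^*$.

### 2.3 Reinforcement learning and optimal control

Let $\gamma$ be the uniform law on $Z$ and put $\Lambda=\sqrt{\log T}\ge1$. We supplement the optimal control problem of [1] by a terminal cost and a running cost:

$$D(\theta)=\int_Z\Big[\Lambda\,|\Phi^Y(w)-w^Y|^2-\int_0^T\operatorname{div}_z f\big(\Phi_{0,s}(w),\theta(s)\big)\,ds\Big]\gamma(dw). \tag{7}$$

The first term keeps the observation readable at the last layer. The second is the relative entropy of the output law with respect to $\gamma$. Neither term involves the environment.

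By Liouville's formula, the inner integral equals $\log\det\nabla\Phi(w)$. Since $\int\det\nabla\Phi\,d\gamma=1$, Jensen's inequality gives

$$D(\theta)\ge\Lambda\int_Z|\Phi^Y(w)-w^Y|^2\,\gamma(dw)\ge0. \tag{8}$$

For a temperature $\tau\in[0,1]$, the objective to be maximized is $F_\tau=J-\tau D$. Its discrete version $F_{\tau,h}$ uses (6) and the left rectangle rule in (7).

The assumptions on the MDP are only the following:

1. states and controls are finite-dimensional,
2. the horizon is finite, and
3. the reward is bounded and measurable.

We call $n,n_s,m,\sigma,B$ the *structural data* and keep them fixed throughout.

## 3 The projected gradient method

Let $\alpha_0,\alpha_1,\dots$ be a finite or infinite sequence of positive learning rates, and put $t_l=\sum_{j<l}\alpha_j$. The temperatures are $\tau_l=\tau(t_l)$, where

$$\tau(t)=\begin{cases}1,&t\le1/T,\\ \log(1/t)/\log T,&1/T\le t\le1,\\0,&t\ge1.\end{cases} \tag{9}$$

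We use the Hamiltonian $\mathcal H(z,\theta,\lambda,\chi)=\lambda\cdot f(z,\theta)+\chi\operatorname{div}_zf(z,\theta)$. A *backward pass* along a solution of (6), with data $(\lambda_{T/h},\chi)$, solves

$$\lambda_j=\lambda_{j+1}+h\nabla_z\mathcal H(z_j,\theta_j,\lambda_{j+1},\chi)$$

and returns the step function with values $\nabla_\theta\mathcal H(z_j,\theta_j,\lambda_{j+1},\chi)$. The pointwise projection onto $U$ is denoted by $\mathcal P_U$.

> **Algorithm 1**
>
> Draw the weights $\theta_j^0$ of all layers independently and uniformly from $U$. For $l=0,1,\dots$:
>
> 1. Run one episode with the network $\theta^l$ and record $R$.
> 2. For each stage $k$, make a backward pass with $\lambda_{T/h}=\big(0,\,R\,(u_k-\mu_k)/\sigma^2\big)$ and $\chi=0$.
> 3. Draw $w\sim\gamma$ and solve (6) from $z_0=w$. Make a backward pass with $\lambda_{T/h}=\big(-2\tau_{l+1}\Lambda(z^Y_{T/h}-w^Y),\,0\big)$ and $\chi=\tau_{l+1}$.
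> 4. Add the results of the backward passes. Let $\hat G_l$ be the average of this sum over $M\ge1$ independent repetitions of steps 1–3.
> 5. Set $\theta^{l+1}=\mathcal P_U(\theta^l+\alpha_l\hat G_l)$.

Once $t_l\ge1$, step 3 contributes nothing, and the update is that of [1] applied to the network (6).

In the following, a *gradient* is the $L^2$ function that represents the derivative along segments in the feasible set.

**Lemma 1** *There is $C_T\ge1$, depending only on $T$ and the structural data, such that the following holds for all $\tau\in[0,1]$ and all $h$.*

*(a) $F_\tau$ has a gradient $G_\tau$ on $\mathcal U$, and $F_{\tau,h}$ has a gradient $G_{\tau,h}$ on $\mathcal U_h$. Both gradients are bounded by $C_T$ and are $C_T$-Lipschitz.*

*(b) On $\mathcal U_h$ we have $|J_h-J|\le C_Th$ and $\|G_{\tau,h}-G_\tau\|\le C_Th$.*

*(c) Conditionally on the past, $\hat G_l$ has mean $G_{\tau_{l+1},h}(\theta^l)$ and second moment at most $C_T^2$.*

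*Proof* By (2), $J(\theta)=\mathbb E_0[R\,\Xi]$ with $\mu_k=\Phi^A(y_k,\xi_k)$, and $\mathbb P_0$ does not depend on $\theta$. The function $R\,\Xi$ and its first two derivatives in $(\mu_0,\dots,\mu_n)\in A^{n+1}$ are bounded by $C\exp(C\sum_k|u_k|)$. Under $\mathbb P_0$ the $u_k$ are independent Gaussian vectors. This bound is therefore integrable, with an integral that does not depend on the MDP.

We may consequently differentiate under the expectation, and likewise in (7). The adjoint method expresses $G_\tau(\theta)(s)$ as an average of sums of terms $\nabla_\theta\mathcal H(z(s),\theta(s),\lambda(s),\chi)$. The terminal values of $\lambda$ are bounded and Lipschitz functions of the terminal values of $z$, with integrable constants.

The function $f$ is smooth on the compact set $Z\times U$. By Gronwall's lemma, $z$ and $\lambda$ are bounded and depend Lipschitz continuously on $\theta$, from $L^1$ to the supremum norm. The discrete Gronwall lemma gives the same bounds for (6), uniformly in $h$. This proves (a).

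For $\theta\in\mathcal U_h$, the equations are smooth on each mesh interval. The forward and backward recursions therefore have local error $O(h^2)$ and global error $O(h)$, which proves (b).

Part (c) follows from $\nabla_{\mu_k}\Xi=\Xi\,(u_k-\mu_k)/\sigma^2$, together with $|R|\le1$ and $u_k-\mu_k=\sigma\zeta_k$ under the current policy. □

## 4 Derivation of the global convergence

We fix $\varepsilon\in(0,1)$. The constants $C,c,c_1,\dots$ may depend on $\varepsilon$, $\delta$ and the structural data. They never depend on $T$, $h$ or the MDP. Until the proof of Theorem 1 we work with the ODE policy.

### 4.1 A result from dynamic programming

Fix $\theta\in\mathcal U$. Let $V_k(x)$ be the expected reward from stage $k$ onwards, given $x_k=x$. Let $Q_k(x,\mu)$ be the same quantity when $\mu_k=\mu$ is prescribed. With $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$, define

$$q(y,\mu)=2^d\sum_{k=0}^n\mathbb E^\theta\big[\psi_\delta(y-e(k,x_k))\,Q_k(x_k,\mu)\big]. \tag{10}$$

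Each $Q_k(x,\cdot)$ is the Gaussian convolution of a function bounded by one, and $\psi_\delta$ is bounded and Lipschitz. Hence $q$ and $\nabla_\mu q$ are bounded and Lipschitz on $Z$, with a constant $C_q$ that depends only on $\delta$ and the structural data. This is the reason for the noise in (4).

The possible one-step improvement is measured by

$$\Gamma(\theta)=\int_Z\Big[\max_{\mu\in A}q(w^Y,\mu)-q\big(w^Y,\Phi^A(w)\big)\Big]\gamma(dw). \tag{11}$$

**Lemma 2** *There is $\beta>0$, depending only on $\varepsilon$ and the structural data, and for every MDP there is $\delta_0>0$, such that the following holds. If $\delta\le\delta_0$, then for all $T$ and all $\theta\in\mathcal U$,*

$$\Gamma(\theta)\le\beta\quad\Longrightarrow\quad J(\theta)\ge J^*-\varepsilon .$$

*Proof* Put $V^*_{n+1}=0$ and define recursively

$$Q_k^*(x,\mu)=\mathbb E\big[r(x,u_k)+V^*_{k+1}(x_{k+1})\,\big|\,x_k=x,\ \mu_k=\mu\big],\qquad V_k^*=\max_{\mu\in A}Q_k^*(\cdot,\mu).$$

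The functions $Q_k^*$ are measurable in $x$ and Lipschitz in $\mu$, uniformly in $x$. Backward induction gives $V_k\le V_k^*$ and $J^*\le\int V_0^*\,dp_0$.

Let $\beta>0$ be arbitrary for now. Maximizing over a finite net of $A$ gives a measurable rule that attains $V_k^*$ up to $\beta/3$. The map $e(k,\cdot)$ is a homeomorphism onto its image. By the theorems of Lusin and Tietze, there is a continuous $g_k:Y\to A$ such that $g_k(e(k,x_k))$ agrees with this rule outside an event of $\mathbb P_0$-probability at most $\beta/6$. Set

$$b_k(x)=V^*_k(x)-\int Q_k^*\big(x,g_k(e(k,x)+\delta v)\big)\psi(v)\,dv\in[0,2].$$

By dominated convergence, there is $\delta_0>0$ with $\mathbb E_0[b_k(x_k)]\le\beta$ for all $k$ and all $\delta\le\delta_0$.

Now suppose that $\Gamma(\theta)\le\beta$. The summands in (10) have disjoint supports in $y$, and the integrand in (11) is nonnegative. Restricting (11) to the support of the $k$-th summand and inserting $\mu=g_k(w^Y)$ yields

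$$\mathbb E^\theta\big[Q_k(x_k,g_k(y_k))-V_k(x_k)\big]\le\beta .$$

Let $\Delta_k=\mathbb E_0[(V_k^*-V_k)(x_k)]$ and $\Delta_{n+1}=0$. Then

$$\begin{aligned}\mathbb E^\theta[(V_k^*-V_k)(x_k)]&\le\mathbb E^\theta[b_k(x_k)]+\mathbb E^\theta\big[(Q_k^*-Q_k)(x_k,g_k(y_k))\big]+\beta\\&\le C_0\sqrt\beta+C_0\sqrt{\Delta_{k+1}}+\beta .\end{aligned}$$

Here we used (3) twice. For the middle term, note that it is the expectation of $(V^*_{k+1}-V_{k+1})(x_{k+1})$ under the strategy that follows the policy before stage $k$ and then plays $g_k(y_k)$.

The second inequality in (3) now gives

$$\Delta_k\le C_0\big(C_0\sqrt\beta+C_0\sqrt{\Delta_{k+1}}+\beta\big)^{1/2}.$$

Hence $\Delta_0\le\varepsilon$ if $\beta$ is small in terms of $\varepsilon$, $n$ and $C_0$. Finally, $J^*-J(\theta)\le\Delta_0$. □

### 4.2 Variations at the last layer

For a vector field $X\in C^1(Z;\mathbb R^N)$, define

$$\mathcal L(X)=\int_Z\Big[\nabla_\mu q(w^Y,z^A)\cdot X^A(z)+\tau\operatorname{div}X(z)-2\tau\Lambda\,(z^Y-w^Y)\cdot X^Y(z)\Big]_{z=\Phi(w)}\gamma(dw). \tag{12}$$

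For a diffeomorphism $\Psi$ we write $\Psi_*X=(\nabla\Psi\,X)\circ\Psi^{-1}$.

**Lemma 3** *For almost every $s$ and every direction $a$ in weight space,*

$$G_\tau(\theta)(s)\cdot a=\mathcal L\Big((\Phi_{s,T})_*\big[f_\theta(\cdot,\theta(s))\,a\big]\Big). \tag{13}$$

*Moreover,*

$$|\mathcal L(X)|\le C\|X\|_{C^1}\ \text{ if }X^Y=0,\qquad|\mathcal L(X)|\le C\sqrt\Lambda\,\|X\|_{C^1}\ \text{ if }\tau D(\theta)\le1. \tag{14}$$

*Proof* By variation of constants, the derivative of $\Phi$ in a direction $a(\cdot)$ is $X\circ\Phi$, where

$$X=\int_0^T(\Phi_{s,T})_*\big[f_\theta(\cdot,\theta(s))\,a(s)\big]\,ds .$$

The derivative of $\log\det\nabla\Phi$ is then $(\operatorname{div}X)\circ\Phi$. This gives the last two terms of (12).

By (2), the derivative of $J$ is

$$\sum_k\mathbb E^\theta\big[R\,\sigma^{-2}(u_k-\mu_k)\cdot X^A(\Phi(y_k,\xi_k))\big].$$

Condition on everything drawn before $u_k$. The earlier rewards then drop out, and the remaining ones produce $\nabla_\mu Q_k(x_k,\mu_k)$. Integration over $y_k$ and $\xi_k$ gives the first term of (12), which proves (13).

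The first two terms of (12) are at most $C\|X\|_{C^1}$. By (8), the third is at most $2\sqrt{\tau\Lambda}\,\sqrt{\tau D(\theta)}\,\|X\|_{C^0}$. This proves (14). □

We take $\beta$ from Lemma 2 and choose $\tau_+\in(0,1/2]$ such that

$$\sqrt m\,C_q\,\tau+m\tau\log(2/\tau)<\beta\qquad\text{for all }0<\tau\le\tau_+ . \tag{15}$$

Put $\tau_-=\tau_+e^{-4/\varepsilon}$. We shall prove that the gradient is large whenever

$$\tau\in[\tau_-,\tau_+],\qquad\tau D(\theta)\le1,\qquad\Gamma(\theta)\ge\beta . \tag{16}$$

As test fields we use the derivatives of $f$ with respect to the biases of the action coordinates. For $\omega=(W,b)\in U$ and $d<i\le N$, these are

$$X_{\omega,i}(z)=(1-z_i^2)\,\tanh'\big((Wz+b)_i\big)\,\mathbf e_i ,$$

where $\mathbf e_i$ is the $i$-th unit vector. Note that $X_{\omega,i}^Y=0$.

**Lemma 4** *There are $c>0$, $\Lambda_0$ and a finite set $\Omega\subset\operatorname{int}U$, all independent of $T$ and of the MDP, with the following property. If $\Lambda\ge\Lambda_0$ and (16) holds, then $|\mathcal L(X_{\omega,i})|\ge c$ for some $\omega\in\Omega$ and some $i>d$.*

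*Proof* Suppose the claim is false, and fix a dense sequence in $\operatorname{int}U$. For every $j$ there are then an MDP, a depth with $\Lambda_j\ge j$, weights and a temperature that satisfy (16), such that

$$|\mathcal L_j(X_{\omega,i})|<1/j$$

for all $i>d$ and the first $j$ members $\omega$ of the sequence.

Let $q_j$ be the corresponding function (10). Let $\nu_j$ be the law of $(w^Y,\Phi^A(w))$ under $\gamma$. After passing to a subsequence, the temperatures converge to some $\tau\in[\tau_-,\tau_+]$ and $\nu_j\to\nu$ weakly. By the Arzelà–Ascoli theorem, we may also assume that $q_j\to q$ and $\nabla_\mu q_j\to\nabla_\mu q$ uniformly. Passing to the limit in (11) gives

$$\int_Z\Big[\max_Aq(y,\cdot)-q(y,\mu)\Big]\nu(dy,d\mu)\ge\beta . \tag{17}$$

For the fields $X_{\omega,i}$, the third term of (12) vanishes. In the other two terms we replace $z^Y$ by $w^Y$. By (8) and (16), this causes an error of at most $C(\tau_-\Lambda_j)^{-1/2}$, which tends to zero. Therefore

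$$\int_Z\Big[(1-z_i^2)\,\varphi\,\partial_iq+\tau\,\partial_i\big((1-z_i^2)\varphi\big)\Big]d\nu=0 \tag{18}$$

for $\varphi(z)=\tanh'((Wz+b)_i)$ and $i>d$. This holds for a dense set of pairs $(W,b)$, and by continuity on all of $U$.

Differentiate (18) with respect to the $i$-th row of $W$ at $W=0$, with a multi-index $a$. We obtain (18) for $\varphi(z)=z^a\tanh^{(|a|+1)}(b_i)$. No derivative of $\tanh$ vanishes identically on $(-B,B)$. Hence (18) holds for every polynomial $\varphi$.

The first marginal of $\nu$ is uniform on $Y$. Let $\nu_y$ be the conditional law of $\mu$. We apply (18) to products of a polynomial in $y$ and a monomial in $\mu$. It follows that, for almost every $y$, (18) holds with $\nu_y$ in place of $\nu$ for all polynomials in $\mu$. By density it then holds for all $\varphi\in C^1(A)$.

Choose $\varphi=e^{-q(y,\cdot)/\tau}\partial_iP$, where $P$ is a product of Legendre polynomials in the action coordinates. The terms containing $\partial_iq$ cancel, and we are left with

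$$\int_A\partial_i\big((1-z_i^2)\,\partial_iP\big)\,e^{-q(y,\cdot)/\tau}\,d\nu_y=0 .$$

If $P$ has degree $g$ in $z_i$, then $\partial_i((1-z_i^2)\partial_iP)=-g(g+1)P$. So the measure $e^{-q(y,\cdot)/\tau}\nu_y$ annihilates every nonconstant product of Legendre polynomials. It is therefore a multiple of Lebesgue measure. In other words, $\nu_y$ is the Gibbs law with density proportional to $e^{q(y,\cdot)/\tau}$.

This law maximizes $\int q(y,\cdot)\,d\pi-\tau\,\mathrm{KL}(\pi)$ over all probability laws $\pi$ on $A$, where $\mathrm{KL}\ge0$ is the entropy relative to the uniform law. Compare it with the uniform law on a subcube of $A$ of side $\tau$ that contains a maximizer of $q(y,\cdot)$. We obtain

$$\max_Aq(y,\cdot)-\int q(y,\cdot)\,d\nu_y\le\sqrt m\,C_q\tau+m\tau\log(2/\tau).$$

By (15), this contradicts (17). □

### 4.3 A lower bound for the projected gradient

Lemma 4 concerns the single point $s=T$, which has measure zero. We now extend it to a final segment of the network. For this we need some properties of the initialization.

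Let $0<3\rho\le\operatorname{dist}(\Omega,\partial U)$. Let $p$ be half the probability, under the uniform law on $U$, of a ball of radius $\rho$ contained in $U$. Denote the flow of $\theta^0$ by $\Phi^0_{s,s'}$. We call $\theta^0$ *$(\rho,\eta)$-regular* if

1. $\|\Phi^0_{s,s'}-\mathrm{id}\|_{C^3}\le\eta$ for all $0\le s\le s'\le T$,
2. $D(\theta^0)\le1$, and
3. for every $\omega\in\Omega$ and $j=1,\dots,T$, the set $\{s\in[j-1,j]:|\theta^0(s)-\omega|\le\rho\}$ has measure at least $p$.

**Lemma 5** *For fixed $T$, $\rho$ and $\eta>0$, the initial weights of Algorithm 1 are $(\rho,\eta)$-regular with probability tending to one as $h\to0$.*

*Proof* The function $f$ is odd in $\theta$. Hence $I(z,s)=\int_0^sf(z,\theta^0(s'))\,ds'$ has mean zero and variance $O(hT)$. It is also Lipschitz in $(z,s)$, uniformly in $h$. A finite net therefore shows that $\sup|I|\to0$ in probability.

Gronwall's lemma gives $|\Phi^0_{s,s'}(z)-z|\le2e^{CT}\sup|I|$. The $C^4$ norms of these flow maps are bounded uniformly in $h$. By interpolation, they converge to the identity in $C^3$, in probability and uniformly in $s,s'$. This gives property 1.

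It also gives property 2, because $D$ depends continuously on $\Phi\in C^1$ and vanishes at the identity. Property 3 follows from the law of large numbers. □

**Lemma 6** *There are constants $\rho,c_2,c_3>0$ and $c_1\in(0,1)$ with the following property. Let $\Lambda\ge\Lambda_0$ and $\eta=c_1/\sqrt\Lambda$, and let $\theta^0$ be $(\rho,\eta)$-regular. Suppose that $\theta$ and $\tau$ satisfy (16), and that*

$$\kappa\,\|\theta-\theta^0\|^2\le\eta^2$$

*for an integer $1\le\kappa\le T$. Then, for all $0<\alpha\le c_3$,*

$$\big\|\mathcal P_U\big(\theta+\alpha G_\tau(\theta)\big)-\theta\big\|^2\ge c_2\,\alpha^2\kappa . \tag{19}$$

*Proof* The Cauchy–Schwarz inequality gives

$$\int_{T-\kappa}^T|\theta(s)-\theta^0(s)|\,ds\le\eta . \tag{20}$$

Fix $s\in[T-\kappa,T]$. The maps $\Psi_{s'}=(\Phi^0_{s,s'})^{-1}\circ\Phi_{s,s'}$ form the flow of the field

$$(\nabla\Phi^0_{s,s'})^{-1}\,\Big(\big[f(\cdot,\theta(s'))-f(\cdot,\theta^0(s'))\big]\circ\Phi^0_{s,s'}\Big).$$

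If $c_1$ is small, property 1 bounds the $C^2$ norm of this field by $C|\theta(s')-\theta^0(s')|$. We apply Gronwall's lemma to the flow and its first two derivatives. By (20), this gives $\|\Psi_T-\mathrm{id}\|_{C^2}\le C\eta$, and hence

$$\|\Phi_{s,T}-\mathrm{id}\|_{C^2}\le C\eta .$$

The constant does not depend on the length $\kappa$. For small $c_1$ it follows that $\|(\Phi_{s,T})_*X-X\|_{C^1}\le C\eta\|X\|_{C^2}$ for every $X\in C^2$.

Take $\omega$ and $i$ from Lemma 4, and let $G_i(s)$ be the component of $G_\tau(\theta)(s)$ that belongs to $b_i$. By (13), $G_i(s)=\mathcal L((\Phi_{s,T})_*X_{\theta(s),i})$. We remove the push-forward with the second bound in (14). Then we apply the first bound in (14) to $X_{\theta(s),i}-X_{\omega,i}$, whose $Y$-component is zero. The result is

$$|G_i(s)-\mathcal L(X_{\omega,i})|\le C\sqrt\Lambda\,\eta+C|\theta(s)-\omega|=Cc_1+C|\theta(s)-\omega| ,$$

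where $C$ does not depend on $\rho$ or $c_1$. Choose $\rho$ so small that also $2C\rho\le c/4$. Then choose $c_1$ so small that also $Cc_1\le c/4$ and $c_1\le p\rho/2$.

Consider the set

$$E=\{s\in[T-\kappa,T]:\ |\theta^0(s)-\omega|\le\rho,\ \ |\theta(s)-\theta^0(s)|\le\rho\}.$$

By property 3 and (20), its measure is at least $p\kappa-\eta/\rho\ge p\kappa/2$. For almost every $s\in E$ we have $|G_i(s)|\ge c/2$ and $\operatorname{dist}(\theta(s),\partial U)\ge\rho$.

At such a point, either the gradient step stays in $U$ or its projection lies on $\partial U$. The projected step therefore has length at least $\min\{\alpha c/2,\rho\}$. This proves (19) with $c_3=2\rho/c$ and $c_2=pc^2/8$. □

### 4.4 Global convergence

We first treat the iteration with exact gradients,

$$\bar\theta^{l+1}=\mathcal P_U\big(\bar\theta^l+\alpha_lG_{\tau_{l+1}}(\bar\theta^l)\big),\qquad\bar\theta^0=\theta^0 . \tag{21}$$

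**Lemma 7** *There is $T_0$, and for every $T\ge T_0$ there is $\bar\alpha>0$, both independent of the MDP, with the following property. Let $\delta\le\delta_0$ and $\sup_l\alpha_l\le\bar\alpha$, and let $\theta^0$ be regular as in Lemma 6. Then $J(\bar\theta^l)\ge J^*-2\varepsilon$ whenever $t_l\ge1$.*

*Proof* We may assume that $t_l\ge1$ for some $l$. We require $\bar\alpha\le\min\{1/C_T,\,1/T,\,c_3\}$. Write $D_l=D(\bar\theta^l)$ and $\mathcal F_l=J(\bar\theta^l)-\tau_lD_l$.

The projection satisfies $\langle G_{\tau_{l+1}}(\bar\theta^l),\bar\theta^{l+1}-\bar\theta^l\rangle\ge\|\bar\theta^{l+1}-\bar\theta^l\|^2/\alpha_l$. Together with Lemma 1(a), this yields

$$\mathcal F_{l+1}-\mathcal F_l\ge(\tau_l-\tau_{l+1})D_l+\frac{\|\bar\theta^{l+1}-\bar\theta^l\|^2}{2\alpha_l}. \tag{22}$$

Both terms on the right are nonnegative. Since $\mathcal F_0\ge-2$ and $\mathcal F_l\le1$, the increments of $\mathcal F_l$ sum to at most $3$. The Cauchy–Schwarz inequality then gives

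$$\|\bar\theta^l-\theta^0\|^2\le6t_l . \tag{23}$$

Let $\mathcal I=\{l:\tau_{l+1}\in[\tau_-,\tau_+]\}$. Suppose that $\mathcal F_l<J^*-2\varepsilon$ for all $l\in\mathcal I$. We claim that, for large $T$,

$$\mathcal F_{l+1}-\mathcal F_l\ge\varepsilon\,\frac{\tau_l-\tau_{l+1}}{\tau_l}\qquad\text{for all }l\in\mathcal I. \tag{24}$$

If $\tau_lD_l>\varepsilon$, this follows from the first term in (22).

Otherwise we have $\tau_{l+1}D_l\le1$ and $J(\bar\theta^l)=\mathcal F_l+\tau_lD_l<J^*-\varepsilon$. By Lemma 2, condition (16) holds for $\bar\theta^l$ and $\tau_{l+1}$. From (9) we know that $T^{-1/2}\le t_{l+1}\le T^{-\tau_-}$. Since $T\ge4$ and $\alpha_l\le1/T$, it follows that

$$1/T\le t_l\le T^{-\tau_-}.$$

For large $T$ we have $\Lambda\ge\Lambda_0$ and $c_1^2T^{\tau_-}\ge6\Lambda$. The integer $\kappa=\lfloor\eta^2/(6t_l)\rfloor$ then lies in $[1,T]$ and is at least $\eta^2/(12t_l)$. By (23), Lemma 6 applies with this $\kappa$. Moreover,

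$$\alpha_l/t_l\ge\log(t_{l+1}/t_l)=\Lambda^2(\tau_l-\tau_{l+1}).$$

The second term in (22) is therefore at least

$$\frac{c_2\alpha_l\kappa}{2}\ge\frac{c_1^2c_2}{24\Lambda}\,\frac{\alpha_l}{t_l}\ge\frac{c_1^2c_2}{24}\,\Lambda\,(\tau_l-\tau_{l+1}).$$

We take $T_0$ so large that also $c_1^2c_2\Lambda/24\ge\varepsilon/\tau_-$. Since $\tau_l\ge\tau_-$, this proves (24).

The function (9) is Lipschitz. Thus $\sum_{l\in\mathcal I}(\tau_l-\tau_{l+1})/\tau_l$ is a Riemann sum that tends to $\log(\tau_+/\tau_-)=4/\varepsilon$ as $\bar\alpha\to0$, uniformly over the learning rates. For small $\bar\alpha$, the increments in (24) hence sum to more than $3$. This is a contradiction.

So $\mathcal F_l\ge J^*-2\varepsilon$ for some $l$ with $t_l<1$. The sequence $\mathcal F_l$ is nondecreasing, and $J(\bar\theta^l)\ge\mathcal F_l$ by (8). The claim follows. □

We can now prove the main result. It concerns the finite network and the sampled gradients.

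**Theorem 1** *Fix the structural data and $\varepsilon\in(0,1)$.*

- *For every $\delta\in(0,1/(4n+4))$ there is $T_0$, and for every integer $T\ge T_0$ there are $h_0,a_0>0$. These numbers do not depend on $p_0$, $K$ or $r$.*
- *For every MDP as in Sect. 2.1 there is $\delta_0>0$.*

*They have the following property. If $\delta\le\delta_0$, $T\ge T_0$, $h\le h_0$ and $\sum_l\alpha_l^2\le a_0$, then for every batch size $M\ge1$ the iterates of Algorithm 1 satisfy*

$$\mathbb P\Big(J_h(\theta^l)\ge J^*-\varepsilon\ \text{ for all }l\text{ with }t_l\ge1\Big)\ge1-\varepsilon .$$

*Proof* We prove the statement with $2\varepsilon+2\sqrt\varepsilon$ in place of $\varepsilon$. This is sufficient because $\varepsilon$ is arbitrary.

Take $\delta_0$ from Lemma 2, and take $T_0$ and $\bar\alpha$ from Lemma 7. Let $a_0\le\bar\alpha^2$. Let $l^*$ be the first index with $t_{l^*}\ge1$; if there is none, there is nothing to prove. We have $t_{l^*}\le2$. By Lemma 5, $\theta^0$ is regular with probability at least $1-\varepsilon$ once $h_0$ is small.

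*The first phase.* We run (21) from the same initial weights and put $d_l=\|\theta^l-\bar\theta^l\|$. The projection is nonexpansive and $\alpha_lC_T\le1$. Hence Lemma 1 gives

$$\begin{aligned}\mathbb E[d_{l+1}^2\mid\text{past}]&\le\big(d_l+\alpha_lC_T(d_l+h)\big)^2+\alpha_l^2C_T^2\\&\le(1+5\alpha_lC_T)\,d_l^2+3\alpha_lC_Th^2+\alpha_l^2C_T^2 .\end{aligned}$$

Since $d_0=0$, we obtain

$$\mathbb E[d_{l^*}^2]\le e^{10C_T}\,(6C_Th^2+C_T^2a_0).$$

Furthermore, $J_h(\theta^{l^*})\ge J(\bar\theta^{l^*})-C_T(d_{l^*}+h)$. For small $h_0$ and $a_0$, Lemma 7 and Markov's inequality therefore show that

$$\mathbb P\big(J_h(\theta^{l^*})\ge J^*-3\varepsilon\big)\ge1-2\varepsilon . \tag{25}$$

*The later iterates.* For $l\ge l^*$ the temperature is zero. Put $L=C_T^2/\varepsilon\ge C_T$ and define the envelope

$$\mathcal M(\theta)=\max_{\theta'\in\mathcal U_h}\Big[J_h(\theta')-\frac L2\|\theta'-\theta\|^2\Big].$$

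Since $J_h$ is $C_T$-Lipschitz and bounded by $J^*$, we have $J_h\le\mathcal M\le\min\{J_h+\varepsilon,\,J^*\}$ on $\mathcal U_h$.

Let $\theta'$ be a maximizer for $\theta=\theta^l$. Lemma 1(a) and the maximality of $\theta'$ give

$$\langle G_{0,h}(\theta^l),\theta'-\theta^l\rangle\ge J_h(\theta')-J_h(\theta^l)-\frac{C_T}2\|\theta'-\theta^l\|^2\ge0 .$$

Because the projection is nonexpansive, we also have

$$\mathcal M(\theta^{l+1})\ge J_h(\theta')-\frac L2\|\theta'-\theta^l-\alpha_l\hat G_l\|^2 .$$

Expanding the square and using Lemma 1(c), we find

$$\mathbb E[\mathcal M(\theta^{l+1})\mid\text{past}]\ge\mathcal M(\theta^l)-\tfrac12LC_T^2\alpha_l^2 .$$

Consequently,

$$\mathcal N_l=J^*-\mathcal M(\theta^l)+\tfrac12LC_T^2\sum_{j\ge l}\alpha_j^2,\qquad l\ge l^*,$$

is a nonnegative supermartingale.

Decrease $a_0$ so that $LC_T^2a_0\le2\varepsilon$. On the event in (25) we then have $\mathcal N_{l^*}\le4\varepsilon$. By the maximal inequality for nonnegative supermartingales, the conditional probability that $\mathcal N_l$ ever exceeds $2\sqrt\varepsilon$ is at most $2\sqrt\varepsilon$. Thus, with probability at least $1-2\varepsilon-2\sqrt\varepsilon$,

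$$J_h(\theta^l)\ge\mathcal M(\theta^l)-\varepsilon\ge J^*-\varepsilon-2\sqrt\varepsilon\qquad\text{for all }l\ge l^* .\qquad\square$$

The condition on the learning rates covers infinite runs with $\alpha_l=\alpha/(l+1)$ and small $\alpha$. It also covers runs with a small constant rate up to any prescribed training time.

## 5 Application

### 5.1 One sequence of networks for all processes

In Theorem 1, only $\delta_0$ depends on the environment. We can remove this dependence in the limit.

**Corollary 1** *For fixed structural data there is a sequence of configurations, each consisting of $\delta$, $T$, $h$ and learning rates with $\sum_l\alpha_l=\infty$, with the following property. For every MDP as in Sect. 2.1,*

$$\inf_{l:\,t_l\ge1}J_h(\theta^l)\longrightarrow J^*\quad\text{in probability}$$

*along this sequence. All the networks have width $n_s+m+1$ and weights in $[-B,B]$.*

*Proof* Choose admissible noise levels $\delta_j\to0$. For $j\ge2$, choose $T_j$, and then $h_j$ and the learning rates, so that the requirements of Theorem 1 are met for $\delta_j$ and for each $\varepsilon\in\{1/2,\dots,1/j\}$. This choice does not involve the MDP. For a given MDP and $\varepsilon=1/i$, we have $\delta_j\le\delta_0$ for all large $j$, and the theorem applies. □

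### 5.2 The moving point and the human arm

The first test problem of [1] steers a point in the plane by $x_{k+1}=x_k+0.05\,u_k$, with penalties for entering obstacles. Its transition kernel has no density, and its reward is discontinuous. Neither fact matters for Theorem 1. Once the reward is truncated and a box of mean velocities is fixed, the theorem applies with networks of width five. The guarantee refers to the best route, whichever side of the obstacles it takes.

The second problem is an arm with 29 muscles. We obtain activations by clipping $(1+u_k)/2$ to $[0,1]^{29}$ and regard the clipping as part of the environment. For any measurable simulator and bounded reward, the theorem applies with width $n_s+30$.

These statements are consequences of the theorem. We have made no numerical experiments, and we make no claim for the depths used in [1].

## 6 Conclusion

The projected gradient method of [1] can stop at a poor policy at every depth. With a random initial value, a bounded hidden state and two annealed auxiliary costs, it becomes globally convergent in the sense of Theorem 1. For finite horizons and bounded rewards, a sufficiently deep network of fixed width reaches an ε-optimal policy for the given exploration noise and action box, and stays there, with high probability.

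Two questions remain open. The first is quantitative. Lemma 4 rests on compactness, and the depth enters Lemma 7 through $\sqrt{\log T}$, so the proof gives no practical value of $T_0$. It would be useful to know whether adding layers during the training leads to realistic bounds for smooth problems. The second concerns the modifications. Example 1 shows that some change to the method is needed, but we do not know whether each of the two costs in (7) is needed.

**Abbreviations**

MDP, Markov decision process; ODE, ordinary differential equation.
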